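\documentclass[a4paper,12pt]{amsart}
\usepackage[hscale=0.8,vscale=0.78,centering]{geometry}
\usepackage{amsmath,amssymb,mathtools,hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Flat convexity implies uniqueness]{Flat convexity implies uniqueness for entropy-regularized Wasserstein gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

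\begin{abstract}
We study the small step-size limit of proximal descent schemes for entropy-regularized functionals on the Wasserstein space. Flat convexity makes each step of such a scheme unique. We show that it also makes the limiting gradient flow unique, without geodesic semiconvexity and without any continuity of the drift in space or in the measure. For a Gaussian reference measure and any flat-convex $\cW_1$-Lipschitz functional, the flow exists, is unique, and is H\"older continuous in the initial law. The proximal point, prox-linear and proximal gradient schemes with step-size $\tau$ converge to it at rate $\tau^{1/4-o(1)}$, whichever subgradients they use. The proof compares two solutions in a negative Sobolev norm weighted by their average. The main difficulty is a term containing the Hessian of a potential that is only Lipschitz. We prove that, against the law of a diffusion with bounded drift, this term diverges at most like the square root of a logarithm.
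\end{abstract}

\maketitle

\section{Introduction}
Let $F$ be a function of a probability measure on $\R^d$ which is flat-convex, that is, convex along mixtures. We are interested in dynamics that solve
\begin{equation*}
\min_{\mu}F^\sigma(\mu),\qquad F^\sigma(\mu)\coloneqq F(\mu)+\sigma\KL(\mu|\rho),
\end{equation*}
where $\sigma>0$ and $\rho\propto e^{-U}$. Lascu, Majka, \v{S}i\v{s}ka and Szpruch \cite{LMSS} proved that three schemes of Jordan--Kinderlehrer--Otto (JKO) type \cite{JKO} converge linearly to the minimizer $\mu_\sigma^*$ at a fixed step-size $\tau$. Their fully implicit scheme needs no Lipschitz condition on the drift $\nabla\frac{\delta F}{\delta\mu}$, since flat convexity already makes each step unique. They also point out that the schemes should approximate the Wasserstein gradient flow of $F^\sigma$ when $\tau$ is small.

Without a Lipschitz condition, however, this flow is a McKean--Vlasov equation to which the usual uniqueness theorems do not apply. Different schemes, or different sequences of step-sizes, could then have different limits. We therefore ask:
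\begin{quote}
\emph{Does the uniqueness provided by flat convexity survive the limit $\tau\to0$?}
\end{quote}
We show that it does when $\rho$ is an isotropic Gaussian and $F$ is $\cW_1$-Lipschitz, even if $F$ has no derivative.

\subsection{Stepping schemes with flat subgradients}
Let $\partial F(\mu)$ be the set of Lipschitz functions that are subgradients of $F$ at $\mu$ in the flat sense, see \eqref{eq:subdiff}. With subgradients in place of derivatives, the proximal point, prox-linear and proximal gradient schemes of \cite{LMSS} read, respectively,
\begin{align}
\mu^{n+1}&=\argmin_{\mu\in\cP_2}\Big\{F(\mu)+\sigma\KL(\mu|\rho)+\frac1{2\tau}\cW_2^2(\mu,\mu^n)\Big\},\label{eq:PP}\\
\mu^{n+1}&=\argmin_{\mu\in\cP_2}\Big\{\int V^n\dd\mu+\sigma\KL(\mu|\rho)+\frac1{2\tau}\cW_2^2(\mu,\mu^n)\Big\},\label{eq:PL}\\
\mu^{n+1}&=\argmin_{\mu\in\cP_2}\Big\{\sigma\KL(\mu|\rho)+\frac1{2\tau}\cW_2^2\big(\mu,(I_d-\tau\nabla V^n)_\#\mu^n\big)\Big\}.\label{eq:PG}
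\end{align}
In \eqref{eq:PL} and \eqref{eq:PG}, $V^n$ is an arbitrary element of $\partial F(\mu^n)$. A scheme of the form \eqref{eq:PG} for linear $F$ was analyzed earlier in \cite{SKL}.

\subsection{The limiting gradient flow}
The expected limit of these schemes is
\begin{equation}\label{eq:flow}
\partial_t\mu_t=\nabla\cdot\big((\nabla V_t+\sigma\nabla U)\mu_t\big)+\sigma\Delta\mu_t,\qquad V_t\in\partial F(\mu_t).
\end{equation}
There are two standard routes to uniqueness. The first assumes that the drift is Lipschitz in the measure, whereas here it may be multivalued. The second assumes that $F^\sigma$ is geodesically semiconvex. This fails already for $F(\mu)=-\int|x_1|\dd\mu$, as one sees by translating a narrow Gaussian.

Flat convexity gives only one relation between two solutions $(\mu,V)$ and $(\nu,W)$, the Lasry--Lions monotonicity inequality \cite{LL}
\begin{equation}\label{eq:mono}
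\int(V_t-W_t)\dd(\mu_t-\nu_t)\ge0.
\end{equation}
To use it, put $m=(\mu+\nu)/2$ and $\bar V=(V+W)/2$, and write $\mu-\nu=-\nabla\cdot(mv)$. For $\sigma=1$, $U=0$ and a suitable choice of $v$, a formal computation gives
\begin{equation}\label{eq:formal}
\begin{split}
\frac12\frac{\mathrm d}{\mathrm dt}\int|v|^2\dd m={}&-\int|\nabla v|^2\dd m-\int(V-W)\dd(\mu-\nu)\\
&-\int v\cdot\nabla^2\bar V\,v\dd m+O\Big(\int|v||\nabla v|\dd m\Big).
\end{split}
\end{equation}
The second term has the right sign by \eqref{eq:mono}. The third is the obstacle, because $\bar V$ is only Lipschitz. Integrating by parts produces $\nabla\log m$, which is unbounded even locally when the drift is merely bounded. We show that after mollifying $\bar V$ at scale $e^{-K}$, this term contributes only $C\sqrt K$ to the Gronwall rate. The mollification error is of order $e^{-K}$, and $e^{C\sqrt K-K}\to0$.

\subsection{Our contribution}
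\begin{itemize}
\item In Theorem \ref{thm:stab}, we prove a stability estimate for two Fokker--Planck equations whose Lipschitz potentials satisfy \eqref{eq:mono} up to a small defect.
\item In Theorem \ref{thm:wp}, we prove that \eqref{eq:flow} is well-posed for every flat-convex $\cW_1$-Lipschitz $F$ and every initial law with a finite first moment.
\item In Theorem \ref{thm:rate}, we prove that \eqref{eq:PP}, \eqref{eq:PL} and \eqref{eq:PG} converge to this flow at rate $\tau^{1/4-o(1)}$ on bounded time intervals. By Corollary \ref{cor:unif}, they also converge uniformly in time.
\item In Section \ref{sec:ex}, we apply these results to ReLU networks with nonsmooth losses, to the $\cW_1$ loss, and to the entropic sliced-Wasserstein flow with any compactly supported target.
\end{itemize}

\subsection{Related works}
The closest setting is that of Chizat, Colombo and Fern\'andez-Real \cite{CCF}. Their Assumption A on $\R^d$ asks that the first variation be $C^1$ and equal to a quadratic plus a uniformly Lipschitz function. They obtain long-time rates for any given gradient flow, requiring flat convexity only of $F^\sigma$. For existence of the flow they refer to a stronger assumption which implies geodesic semiconvexity. When $F$ itself is flat-convex, Theorem \ref{thm:wp} gives existence and uniqueness of weak solutions under Assumption A alone. The long-time argument in Corollary \ref{cor:unif} is that of \cite{NWS,Chizat,LMSS}.

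McKean--Vlasov equations with bounded measurable drift are well-posed if the drift is Lipschitz in total variation \cite{Jourdain,Lacker}. For drifts that are irregular in the measure, uniqueness can fail; see \cite{Scheutzow} and Remark \ref{rem:sharp}. Flat convexity together with convexity of the first variation in $x$ implies geodesic convexity \cite[Proposition B.6]{GM}, which leads to the theory of \cite{AGS}. We know of no earlier general uniqueness theorem based on \eqref{eq:mono} that requires neither a modulus of continuity in the measure nor a lower bound on the Hessian in $x$.

Several ideas in the proof are borrowed. The use of $H^{-1}$ to exploit monotonicity goes back to Brezis \cite{Brezis}. A weighted $H^{-1}$ norm is the linearization of $\cW_2$ \cite{OV}, and Wang and Chizat \cite{WC} combine such norms, weighted by the equilibrium, with \eqref{eq:mono} to prove local convergence. In our case the weight is itself a rough solution. Optimizing over a cut-off in Gronwall's lemma is Yudovich's device \cite{Yudovich}, and the gain from $K$ to $\sqrt K$ is an orthogonality effect of the kind studied in \cite{CWW}.

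\section{Preliminaries and assumptions}
\subsection{Notation}
We write $\cP_p$ for the probability measures on $\R^d$ with finite $p$-th moment, equipped with the Wasserstein distance $\cW_p$. Absolutely continuous measures are identified with their densities. We set $\langle\phi,\mu\rangle=\int\phi\dd\mu$ and $a_-=\max(-a,0)$. The norm $\|\cdot\|_1$ is the total variation norm, which for functions is the $L^1$ norm. The relative Fisher information is $I(\mu|\nu)=\int|\nabla\log\frac{\mathrm d\mu}{\mathrm d\nu}|^2\dd\mu$. The set $\Lip_M$ consists of the $M$-Lipschitz functions vanishing at $0$. The heat kernel is $\gamma_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$, and $P_tg=\gamma_t*g$. A drift is called smooth if it has bounded derivatives of all orders. Unless stated otherwise, $C$ depends only on $d$, $M$, $\sigma$, $\alpha$ and the time horizon $T$.

\begin{assumption}[Flat convexity and Lipschitz continuity of $F$]\label{ass:F}
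The function $F:\cP_1\to\R$ is convex along mixtures, and there is $M>0$ such that $|F(\mu)-F(\nu)|\le M\cW_1(\mu,\nu)$ for all $\mu,\nu\in\cP_1$.
\end{assumption}

\begin{assumption}[Gaussian reference measure]\label{ass:rho}
We have $U(x)=\frac\alpha2|x|^2$ for some $\alpha>0$.
\end{assumption}

For the flow \eqref{eq:flow}, a Lipschitz perturbation of $U$ can be moved into $F$. The flat subdifferential of $F$ is
\begin{equation}\label{eq:subdiff}
\partial F(\mu)\coloneqq\{V\in\Lip_M:\ F(\nu)\ge F(\mu)+\langle V,\nu-\mu\rangle\text{ for all }\nu\in\cP_1\}.
\end{equation}
It is nonempty by Lemma \ref{lem:sub}. Adding two of these inequalities gives \eqref{eq:mono}.

\begin{definition}[Admissible pairs and gradient flows]
A pair $(\mu,V)$ is \emph{admissible} on $[0,T]$ if $V$ is a Borel function with $V_t\in\Lip_M$ for all $t$, $\mu\in C([0,T];\cP_1)$, $\mu_t$ has a density for a.e.\ $t$, and the partial differential equation in \eqref{eq:flow} holds in distributions. If also $V_t\in\partial F(\mu_t)$ for a.e.\ $t$, we call $\mu$ a \emph{gradient flow} of $F^\sigma$.
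\end{definition}

\begin{remark}[Two reductions]\label{rem:red}
Replacing $(x,t,\tau,F)$ by $(\sqrt\alpha x,\sigma\alpha t,\sigma\alpha\tau,F/\sigma)$ reduces the flow and the schemes to $\sigma=\alpha=1$. We assume this in Sections \ref{sec:stab} and \ref{sec:schemes}. Next, for an admissible pair, set
\[
s=(e^{2t}-1)/2,\qquad\hat\mu_s=(e^tI_d)_\#\mu_t,\qquad\hat V_s(x)=V_t(e^{-t}x).
\]
Then $\hat V_s\in\Lip_M$, and $\hat\mu$ solves
\begin{equation}\label{eq:FP}
\partial_tm=\Delta m-\nabla\cdot(\beta m),\qquad|\beta|\le M,
\end{equation}
with $\beta=-\nabla\hat V$. This change of variables preserves the pairing in \eqref{eq:mono}. By Lemma \ref{lem:lin}, every $V$ and $\mu_0\in\cP_1$ determine exactly one admissible pair.
\end{remark}

\section{Main results}
Our results are grouped into three theorems. The argument has four parts.
\begin{enumerate}
\item We bound the Hessian term of \eqref{eq:formal} against any solution of \eqref{eq:FP} (Proposition \ref{prop:form}).
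\item We prove a version of \eqref{eq:formal} with $\sqrt{1+|v|^2}-1$ in place of $|v|^2/2$, which avoids integrability problems. This gives stability.
\item We show that each scheme stays within $C\sqrt\tau$ of the linear Fokker--Planck equation driven by its own potentials $V^n$ (Lemma \ref{lem:cons}).
\item These linear equations satisfy \eqref{eq:mono} up to a defect $C\sqrt\tau$, so stability yields both existence and the rate.
\end{enumerate}

\begin{theorem}[Stability under approximate monotonicity]\label{thm:stab}
Let Assumption \ref{ass:rho} hold, and let $(\mu,V)$ and $(\nu,W)$ be admissible on $[0,T]$. Suppose that, for some $\eta\in(0,1]$,
\[
\cW_1(\mu_0,\nu_0)+\int_0^T\langle V_t-W_t,\mu_t-\nu_t\rangle_-\dd t\le\eta.
\]
Then
\[
\sup_{t\le T}\cW_1(\mu_t,\nu_t)\le\sqrt\eta\,\exp\big(C\sqrt{\log(e/\eta)}\big).
\]
In particular, if $\mu_0=\nu_0$ and \eqref{eq:mono} holds for a.e.\ $t$, then $\mu=\nu$.
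\end{theorem}

No functional appears in Theorem \ref{thm:stab}. It therefore gives uniqueness for every Lasry--Lions monotone field of uniformly Lipschitz potentials, including multivalued and time-dependent ones. The proof is in Section \ref{sec:stab}.

\begin{theorem}[Well-posedness of the gradient flow]\label{thm:wp}
Let Assumptions \ref{ass:F} and \ref{ass:rho} hold. For every $\mu_0\in\cP_1$ there is exactly one gradient flow $(\mu_t)_{t\ge0}$ of $F^\sigma$ starting from $\mu_0$. Its drift $\nabla V$ is unique $\mu_t(\mathrm dx)\mathrm dt$-a.e. Two gradient flows with $\cW_1(\mu_0,\nu_0)\le\eta\le1$ satisfy the estimate of Theorem \ref{thm:stab}.
\end{theorem}

\begin{theorem}[Convergence of the schemes \eqref{eq:PP}, \eqref{eq:PL}, \eqref{eq:PG}]\label{thm:rate}
Let Assumptions \ref{ass:F} and \ref{ass:rho} hold, let $\KL(\mu^0|\rho)\le E<\infty$ and let $\tau\in(0,1]$. Let $(\mu^n)_n$ be generated by any of the three schemes, with any choice of subgradients, and let $(\mu_t)_t$ be the gradient flow starting from $\mu^0$. Then
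\[
\max_{n\tau\le T}\cW_1(\mu^n,\mu_{n\tau})\le\tau^{1/4}\exp\big(C\sqrt{\log(e/\tau)}\big),
\]
where $C$ also depends on $E$.
\end{theorem}

\begin{corollary}[Convergence uniformly in time]\label{cor:unif}
In the setting of Theorem \ref{thm:rate}, there are $C,c>0$ such that $\cW_1(\mu_t,\mu^*_\sigma)\le Ce^{-ct}$ for all $t\ge0$. Moreover, $\sup_{n\ge0}\cW_1(\mu^n,\mu_{n\tau})\to0$ as $\tau\to0$.
\end{corollary}

These three statements are proved in Section \ref{sec:schemes}.

\begin{remark}[Sharpness and limitations]\label{rem:sharp}
Let $h'(u)=\min\{\sqrt{\max(u,0)},1\}$. In the first two items, $\sigma=\alpha=1$.
\begin{enumerate}
\item The exponent $1/2$ in Theorem \ref{thm:stab} is optimal. For $V=\varepsilon x_1$, $W=0$ and $\mu_0=\nu_0=\rho$, one can take $\eta=T\varepsilon^2$, while $\cW_1(\mu_t,\nu_t)=\varepsilon(1-e^{-t})$.
\item Flat convexity cannot be dropped. For $F(\mu)=-h(\langle x_1,\mu\rangle)$, the drift $\nabla\frac{\delta F}{\delta\mu}$ is bounded and jointly continuous. The translate of $\rho$ by $u(t)e_1$ solves the gradient flow equation whenever $u'=h'(u)-u$. Both $u=0$ and $u=(1-e^{-t/2})^2$ satisfy this equation with $u(0)=0$.
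\item Entropy cannot be dropped. For $\sigma=0$ and the linear function $F(\mu)=-\langle h(x_1),\mu\rangle$, each solution of $u'=h'(u)$, $u(0)=0$, gives a flow $\delta_{u(t)e_1}$.
\end{enumerate}
We do not know whether the exponent $1/4$ in Theorem \ref{thm:rate} is optimal. The long-time results of \cite{LMSS} allow drifts of linear growth and non-Gaussian log-concave $\rho$, and we do not cover that generality.
\end{remark}

\section{Neural networks and transport losses}\label{sec:ex}
For $x=(w,b)$, a Lipschitz activation $\varphi$ and a compactly supported data distribution $\pi$, consider the risk of a two-layer mean-field network,
\[
F(\mu)=\int\ell\Big(y,\int\varphi(w\cdot z+b)\,\mu(\mathrm dw,\mathrm db)\Big)\pi(\mathrm dy,\mathrm dz).
\]
The inner integral is linear and $\cW_1$-Lipschitz in $\mu$. Hence Assumption \ref{ass:F} holds if $\ell$ is continuous and $\ell(y,\cdot)$ is convex and uniformly Lipschitz. This includes ReLU with the hinge, absolute or logistic loss. The assumption also holds for $F(\mu)=\sup_{\phi\in\mathcal F}\langle\phi,\mu-\nu\rangle$ with $\nu\in\cP_1$ and any nonempty $\mathcal F\subset\Lip_M$, in particular for $F=\cW_1(\cdot,\nu)$.

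Our last example is the entropic sliced-Wasserstein flow. It was introduced in \cite{Liutkus}, where solutions on a ball are constructed for targets with a smooth positive density. Without diffusion, uniqueness under conditions on the target was recently obtained in \cite{CS}. For $\vartheta\in\mathbb S^{d-1}$ and absolutely continuous $\mu$, let $T^\mu_\vartheta$ be the nondecreasing map transporting the law of $\vartheta\cdot x$ under $\mu$ to its law under the target $\nu$. With $\mathrm d\vartheta$ the uniform probability measure, put $\bar T^\mu(x)=\int T^\mu_\vartheta(\vartheta\cdot x)\vartheta\dd\vartheta$.

\begin{proposition}
Let $\nu$ be any compactly supported probability measure and let $\sigma>0$. For every $\mu_0\in\cP_1$, the equation
\[
\partial_t\mu_t=\nabla\cdot\big((x/d-\bar T^{\mu_t})\mu_t\big)+\sigma\Delta\mu_t
\]
has exactly one solution in $C([0,\infty);\cP_1)$ that has a density for a.e.\ $t$.
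\end{proposition}

\begin{proof}
Let $\nu$ be supported in the ball of radius $M$. Take $\alpha=1/(\sigma d)$ and
\[
F(\mu)=-\int\max_{\pi}\int(\vartheta\cdot x)(\vartheta\cdot y)\,\pi(\mathrm dx,\mathrm dy)\dd\vartheta,
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Mixing couplings shows that $F$ is flat-convex, and gluing them shows that it is $M$-Lipschitz.

Let $\mu$ have a density, and let $\phi_\vartheta$ be the convex primitive of $T_\vartheta^\mu$ vanishing at $0$. Fenchel's inequality for $\phi_\vartheta$ is an equality on the optimal coupling. Hence $-\int\phi_\vartheta(\vartheta\cdot x)\dd\vartheta$ belongs to $\partial F(\mu)$, and its gradient is $-\bar T^\mu$. Conversely, let $V\in\partial F(\mu)$ and $\xi\in C_c^\infty(\R^d;\R^d)$. Moving the optimal couplings by $I_d+\varepsilon\xi$ gives
\[
\varepsilon\langle\nabla V\cdot\xi,\mu\rangle+o(\varepsilon)\le F((I_d+\varepsilon\xi)_\#\mu)-F(\mu)\le-\varepsilon\langle\bar T^\mu\cdot\xi,\mu\rangle,
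\]
so $\nabla V=-\bar T^\mu$ $\mu$-a.e. The solutions of the equation are therefore exactly the gradient flows of $F^\sigma$, and Theorem \ref{thm:wp} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{sec:stab}
We use Lemma \ref{lem:grad}, Proposition \ref{prop:form} and Lemma \ref{lem:lin}, which concern only the linear equation \eqref{eq:FP}. By Remark \ref{rem:red}, we may assume that $\mu$ and $\nu$ solve \eqref{eq:FP} with drifts $-\nabla V$ and $-\nabla W$. This changes $T$ and multiplies $\eta$ by a constant.

\begin{proof}[Proof of Theorem \ref{thm:stab}]
\emph{Step 1. Reduction to smooth data.}
Approximate $\mu_0$ and $\nu_0$ in $\cW_1$ by compactly supported measures, and let $\pi$ be a $\cW_1$-optimal coupling of these. Define a vector measure $j_0$ by
\[
\int\xi\cdot\mathrm dj_0=\int\!\!\int_0^1\xi(y+r(x-y))\cdot(x-y)\dd r\,\pi(\mathrm dx,\mathrm dy).
\]
Then $-\nabla\cdot j_0$ is the difference of the two measures, and $\|j_0\|_1$ is at most their $\cW_1$ distance. Convolve both measures and $j_0$ with $\gamma_\varepsilon$. Extend $V$ and $W$ by zero outside $[0,T]$ and mollify them in $(t,x)$.

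The mollified potentials are $M$-Lipschitz in $x$ and converge a.e., together with their gradients. By Lemma \ref{lem:lin}, the corresponding solutions converge to $\mu$ and $\nu$ in $C([0,T];\cP_1)$. By dominated convergence, the pairing $\langle V_t-W_t,\mu_t-\nu_t\rangle$ then converges in $L^1(0,T)$. It is therefore enough to prove, for the regularized data and every $K\ge1$, that
\begin{equation}\label{eq:goal}
\sqrt{1+\cW_1^2(\mu_t,\nu_t)}-1\le e^{C\sqrt K}\Big(\|j_0\|_1+\int_0^T\langle V_s-W_s,\mu_s-\nu_s\rangle_-\dd s+e^{-K}\Big).
\end{equation}
The theorem follows by passing to the limit and taking $K=\log(e/\eta)$.

\emph{Step 2. The Lyapunov functional.}
Put $m=(\mu+\nu)/2$, $w=\mu-\nu$, $\bar V=(V+W)/2$ and
\[
j_t=P_tj_0-\int_0^tP_{t-s}(\mu_s\nabla V_s-\nu_s\nabla W_s)\dd s.
\]
The functions $\mu,\nu,j$ are smooth and of Schwartz class in $x$, uniformly in $t$, and $m>0$. Duhamel's formula gives $w=-\nabla\cdot j$. With $B=(\mu\nabla V+\nu\nabla W)/2$, we have
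\[
(\partial_t-\Delta)m=\nabla\cdot B,\qquad(\partial_t-\Delta)j=-m\nabla(V-W)-w\nabla\bar V,
\]
where $|B|\le Mm$ and $|w|\le2m$. Define
\[
v=\frac jm,\qquad R=\sqrt{1+|v|^2},\qquad Y=\int m(R-1)\dd x,\qquad D=\int m\frac{|\nabla v|^2}{R^3}\dd x.
\]
We will use the elementary bounds $|v|\le R$, $|v|^2\le2R(R-1)$ and $1-R^{-3}\le3(R-1)$.

The function $(m,j)\mapsto\sqrt{m^2+|j|^2}-m=m(R-1)$ has partial derivatives $R^{-1}-1$ and $v/R$. Its Hessian, evaluated on $(\partial_km,\partial_kj)$, equals
\[
m\big(R^{-1}|\partial_kv|^2-R^{-3}(v\cdot\partial_kv)^2\big)\ge mR^{-3}|\partial_kv|^2.
\]
Apply $\partial_t-\Delta$ to $m(R-1)$ and integrate against cut-off functions increasing to $1$. The Laplacian drops out because $m(R-1)\le|j|$ is integrable, and the Hessian term converges monotonically. Thus $D\in L^1(0,T)$, $Y$ is absolutely continuous, and for a.e.\ $t$
\begin{equation}\label{eq:Y}
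Y'\le-D+J_1+J_2+J_3,
\end{equation}
where
\[
J_1=\int(R^{-1}-1)\nabla\cdot B,\qquad J_2=-\int m\nabla(V-W)\cdot\frac vR,\qquad J_3=-\int w\nabla\bar V\cdot\frac vR.
\]
When $D<\infty$, each integration by parts below involves an integrable vector field with integrable divergence.

\emph{Step 3. The terms $J_1$ and $J_2$.}
By integration by parts and the Cauchy--Schwarz inequality,
\[
J_1\le M\int m\frac{|v||\nabla v|}{R^3}\le M\sqrt{2YD}.
\]
Since $|v-v/R|\le R-1$ and $\int j\cdot\nabla(V-W)=\langle V-W,w\rangle$, we also have
\[
J_2\le-\langle V-W,w\rangle+2MY.
\]

\emph{Step 4. The term $J_3$.}
Let $\psi=v/R^4$, so that $|\psi|\le1$ and $|\nabla\psi|\le5|\nabla v|/R^4$. Since $|v/R-\psi|\le3(R-1)$, replacing $v/R$ by $\psi$ changes $J_3$ by at most $6MY$. Let $Z$ be a spatial mollification of $\bar V$ at scale $e^{-K}$, so that
\[
|\bar V-Z|\le Me^{-K},\qquad|\nabla Z|\le M,\qquad|\nabla^2Z|\le Ce^K.
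\]
The remainder $\bar V-Z$ contributes
\[
-\int w\nabla(\bar V-Z)\cdot\psi=\int(\bar V-Z)\nabla\cdot(w\psi)\le Ce^{-K}\big(\|\nabla w\|_1+\sqrt D\big).
\]
Now let $f=v/R^2$, so that $v_i\psi_k=f_if_k$. Using $w=-\nabla\cdot(mv)$, we get
\[
-\int w\nabla Z\cdot\psi=-\sum_{i,k}\int m\,\partial_{ik}Z\,f_if_k-\sum_{i,k}\int m\,v_i\,\partial_kZ\,\partial_i\psi_k.
\]
The second sum is bounded in absolute value by $C\sqrt{YD}$. For the first, note that
\[
|f|\le\tfrac12,\qquad\int m|f|^2\le2Y,\qquad\int m|\nabla f|^2\le9D,
\]
and that $4f_if_k=(f_i+f_k)^2-(f_i-f_k)^2$. Apply Proposition \ref{prop:form} to $\mu_t$ and to $\nu_t$, with $b=\partial_kZ/C$ and the functions $f_i\pm f_k$. Altogether,
\[
J_3\le C\sqrt{YD}+C\big(\sqrt K+t^{-1/2}\big)Y+Ce^{-K}\big(1+\|\nabla w\|_1+\sqrt D\big).
\]

\emph{Step 5. Conclusion.}
Insert these bounds in \eqref{eq:Y} and absorb the terms containing $\sqrt D$ by Young's inequality. This gives
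\[
Y'\le C\big(\sqrt K+t^{-1/2}\big)Y+Ce^{-K}\big(1+\|\nabla w\|_1\big)+\langle V-W,w\rangle_-.
\]
We have $Y(0)\le\|j_0\|_1$, and $\int_0^T\|\nabla w_t\|_1\dd t\le C$ by Lemma \ref{lem:grad}. By Gronwall's lemma, $Y(t)$ is at most the right-hand side of \eqref{eq:goal}. Finally, $\cW_1(\mu_t,\nu_t)\le\|j_t\|_1$ by Kantorovich--Rubinstein duality, and $\sqrt{1+\|j_t\|_1^2}\le1+Y(t)$ by Jensen's inequality. This proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of Theorems \ref{thm:wp} and \ref{thm:rate}}\label{sec:schemes}
In this section $\sigma=\alpha=1$, $\tau\le1$, $\KL(\mu^0|\rho)\le E$, and constants in estimates for the schemes may depend on $E$. We write $t_n=n\tau$ and, for $n\ge1$,
\[
\zeta^n=\nabla\log\frac{\mathrm d\mu^n}{\mathrm d\rho},\qquad\mathcal I_n=I(\mu^n|\rho).
\]
We set $n'=n+1$ for \eqref{eq:PP} and \eqref{eq:PL}, and $n'=n$ for \eqref{eq:PG}.

\begin{lemma}[One step of the schemes]\label{lem:step}
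Each step of each scheme has a unique minimizer. For \eqref{eq:PP}, there is $V^n\in\partial F(\mu^{n+1})$ such that $\mu^{n+1}$ also solves the minimization problem in \eqref{eq:PL}. For all three schemes,
\begin{equation}\label{eq:apriori}
\sup_n\KL(\mu^n|\rho)\le\max(E,8M^2),\qquad\tau\sum_{n<N}\mathcal I_{n+1}\le8E+16M^2t_N.
\end{equation}
Moreover, for $\phi\in C^2$ with bounded first and second derivatives,
\begin{multline}\label{eq:weak}
\big|\langle\phi,\mu^{n+1}-\mu^n\rangle+\tau\langle\nabla\phi\cdot\zeta^{n+1},\mu^{n+1}\rangle+\tau\langle\nabla\phi\cdot\nabla V^n,\mu^{n'}\rangle\big|\\
\le C\tau^2\|\nabla^2\phi\|_\infty(1+\mathcal I_{n+1}).
\end{multline}
\end{lemma}

\begin{proof}
Since $\langle|x|^2,\mu\rangle\le4\KL(\mu|\rho)+C$, the sublevel sets of each objective have bounded entropy and second moment. They are $\cW_1$-compact by lower semicontinuity. Each objective is also strictly flat-convex, so it has a unique minimizer. The claim about \eqref{eq:PP} follows from Lemma \ref{lem:sub}.

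Let $V\in\Lip_M$ and $\nu\in\cP_2$, and let $m$ minimize $\langle V,\cdot\rangle+\KL(\cdot|\rho)+\cW_2^2(\cdot,\nu)/2\tau$. Then $m$ has a density, so $V$ is differentiable $m$-a.e.\ and the optimal map $T_m^\nu$ exists. Comparing $m$ with $(I_d+\varepsilon\xi)_\#m$ for $\xi\in C_c^\infty$, as in \cite{JKO}, gives
\[
\int\Big(\big(\nabla V+x+\tau^{-1}(x-T_m^\nu)\big)\cdot\xi-\nabla\cdot\xi\Big)\dd m=0.
\]
Hence $m\in W^{1,1}$, $I(m|\rho)<\infty$ and $T_m^\nu=I_d+\tau(\nabla V+\nabla\log\frac{\mathrm dm}{\mathrm d\rho})$. It follows that
\begin{align*}
(I_d+\tau\nabla V^n+\tau\zeta^{n+1})_\#\mu^{n+1}&=\mu^n&&\text{for \eqref{eq:PP} and \eqref{eq:PL}},\\
(I_d+\tau\zeta^{n+1})_\#\mu^{n+1}&=(I_d-\tau\nabla V^n)_\#\mu^n&&\text{for \eqref{eq:PG}},
\end{align*}
and the maps on the left are optimal. Taylor's formula now gives \eqref{eq:weak}.

Next we use $\mu^n$ as a competitor. For the first two schemes, with $\omega=\cW_2(\mu^{n+1},\mu^n)$, we get
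\[
\KL(\mu^{n+1}|\rho)+\frac{\omega^2}{2\tau}\le\KL(\mu^n|\rho)+M\omega.
\]
Here $M\omega\le\omega^2/4\tau+M^2\tau$ and $\tau^2\mathcal I_{n+1}\le2\omega^2+2M^2\tau^2$. For the third scheme we get $\KL(\mu^{n+1}|\rho)+\frac\tau2\mathcal I_{n+1}\le\KL(\mu^n|\rho)+\frac\tau2M^2$. In all cases,
\[
\KL(\mu^{n+1}|\rho)+\frac\tau8\mathcal I_{n+1}\le\KL(\mu^n|\rho)+2M^2\tau.
\]
Summation gives the second bound in \eqref{eq:apriori}. The first follows by induction from the Gaussian log-Sobolev inequality $\mathcal I_{n+1}\ge2\KL(\mu^{n+1}|\rho)$.
\end{proof}

Let $V^\tau_t=V^n$ for $t\in[t_n,t_{n+1})$, and let $(\tilde\mu,V^\tau)$ be the admissible pair with $\tilde\mu_0=\mu^0$.

\begin{lemma}[Consistency]\label{lem:cons}
Let $\bar N=\lceil T/\tau\rceil$. If $N\le\bar N$ and $|t-t_N|\le\tau$, then $\cW_1(\mu^N,\tilde\mu_t)\le C\sqrt\tau$.
\end{lemma}

\begin{proof}
The measure $\tilde\mu_t$ is the law of the solution of $\mathrm dX=-(X+\nabla V^\tau_t(X))\dd t+\sqrt2\dd B_t$. Thus $\tilde\mu_t$ has bounded second moments, as does $\mu^n$ by \eqref{eq:apriori}, and $\cW_1(\tilde\mu_s,\tilde\mu_t)\le C\sqrt{|t-s|}$. We may therefore assume that $t=t_N$ and that $\tau$ is smaller than any given constant.

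Let $Q_r$ be the Ornstein--Uhlenbeck semigroup, with generator $L=\Delta-x\cdot\nabla$. For $1\le k\le3$, Mehler's formula gives
\begin{equation}\label{eq:mehler}
\|\nabla^kQ_r\phi\|_\infty\le Cr^{-k/2}\|\phi\|_\infty,\qquad\|\nabla^kQ_r\phi\|_\infty\le Cr^{-(k-1)/2}\|\nabla\phi\|_\infty.
\end{equation}
Combining the first bound with $\langle L\phi,m\rangle=-\int\nabla\phi\cdot(\nabla m+xm)$, and with Duhamel's formula, gives respectively
\begin{equation}\label{eq:shift}
\|Q_r^*m-m\|_1\le C\sqrt r\,\|\nabla m+xm\|_1,\qquad\|\tilde\mu_{s+r}-Q_r^*\tilde\mu_s\|_1\le C\sqrt r.
\end{equation}

\emph{Step 1. A duality formula.}
Fix $N\ge1$ and put $\phi_s=Q_{t_{N+1}-s}\phi$. For $n<N$, we have
\[
\langle\phi_{t_{n+1}}-\phi_{t_n},\mu^{n+1}\rangle=\int_{t_n}^{t_{n+1}}\langle\nabla\phi_s\cdot\zeta^{n+1},\mu^{n+1}\rangle\dd s.
\]
Let $\Lambda_{k,n}$ bound the derivatives of $\phi_s$ of orders $1$ to $k$ for $s\in[t_n,t_{n+1}]$. On this interval, $|\nabla\phi_s-\nabla\phi_{t_n}|\le C\tau\Lambda_{3,n}(1+|x|)$. Combine the last display with \eqref{eq:weak} for $\phi_{t_n}$, sum over $n$, and subtract the equation for $\tilde\mu$ tested with $\phi_s$. The result is
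\begin{equation}\label{eq:dual}
\langle Q_\tau\phi,\mu^N-\tilde\mu_{t_N}\rangle=-\sum_{n<N}\int_{t_n}^{t_{n+1}}\langle\nabla\phi_s\cdot\nabla V^n,\mu^{n'}-\tilde\mu_s\rangle\dd s+\mathcal R_N(\phi),
\end{equation}
where
\[
|\mathcal R_N(\phi)|\le C\tau^2\sum_{n<N}\Big(\Lambda_{2,n}(1+\mathcal I_{n+1})+\Lambda_{3,n}(1+\mathcal I_{n+1})^{1/2}\Big).
\]
We bound $\Lambda_{k,n}$ by \eqref{eq:mehler} with $r\ge t_{N-n}$, and recall that $\sum_{n<\bar N}(1+\mathcal I_{n+1})\le C/\tau$. If $\phi\in\Lip_1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:RLip}
|\mathcal R_N(\phi)|\le C\sqrt\tau+C\tau\sum_{n<N}\frac{(1+\mathcal I_{n+1})^{1/2}}{N-n}\le C\sqrt\tau.
\end{equation}
If $\|\phi\|_\infty\le1$, then
\[
|\mathcal R_N(\phi)|\le\varepsilon_N\coloneqq C\sqrt\tau\sum_{n<N}\frac{1+\mathcal I_{n+1}}{(N-n)^{3/2}},\qquad\text{and}\qquad\tau\sum_{N\le\bar N}\varepsilon_N\le C\sqrt\tau.
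\]

\emph{Step 2. A time-integrated bound in total variation.}
Let
\[
a_N=\|Q_\tau^*(\mu^N-\tilde\mu_{t_N})\|_1,\qquad b_n=\int_{t_n}^{t_{n+1}}\|\mu^{n'}-\tilde\mu_s\|_1\dd s.
\]
Then $a_0=0$, and \eqref{eq:dual} gives $a_N\le C\sum_{n<N}t_{N-n}^{-1/2}b_n+\varepsilon_N$.

For a bound in the other direction, let $k=n'$ and $s\in[t_n,t_{n+1}]$. Compare successively
\[
\mu^k,\quad Q_\tau^*\mu^k,\quad Q_\tau^*\tilde\mu_{t_k},\quad\tilde\mu_{t_{k+1}},\quad Q^*_{t_{k+1}-s}\tilde\mu_s,\quad\tilde\mu_s.
\]
By \eqref{eq:shift}, with the convention $\mathcal I_0=1/\tau$,
\[
\|\mu^k-\tilde\mu_s\|_1\le a_k+C\sqrt\tau\big(1+\sqrt{\mathcal I_k}+\|\nabla\tilde\mu_s\|_1\big).
\]
By \eqref{eq:apriori}, Lemma \ref{lem:grad} and Remark \ref{rem:red}, it follows that $b_n\le\tau a_{n'}+z_n$, where $z_n\ge0$ and $\sum_{n<\bar N}z_n\le C\sqrt\tau$.

Put $\Sigma=\sum_{n<\bar N}e^{-\lambda t_n}b_n$. Since $\sum_{k\ge1}\tau e^{-\lambda t_k}t_k^{-1/2}\le\sqrt{\pi/\lambda}$, the two bounds give
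\[
\Sigma\le e^{\lambda\tau}\sum_{N\le\bar N}\tau e^{-\lambda t_N}a_N+C\sqrt\tau\le Ce^{\lambda\tau}\big(\lambda^{-1/2}\Sigma+\sqrt\tau\big).
\]
Take $\lambda$ to be a large constant and $\tau\le1/\lambda$. We obtain $\sum_{n<\bar N}b_n\le C\sqrt\tau$.

\emph{Step 3. The bound in $\cW_1$.}
For $\phi\in\Lip_1$, Step 2, \eqref{eq:dual} and \eqref{eq:RLip} give $|\langle Q_\tau\phi,\mu^N-\tilde\mu_{t_N}\rangle|\le C\sqrt\tau$. The lemma follows because $|Q_\tau\phi-\phi|\le C\sqrt\tau(1+|x|)$.
\end{proof}

\begin{lemma}[Limits of approximate flows]\label{lem:closed}
Let $(\mu^{(k)},V^{(k)})$ be admissible pairs with $\mu^{(k)}\to\mu$ in $C([0,T];\cP_1)$. Suppose that, for a.e.\ $t$, $V^{(k)}_t$ is a subgradient of $F$ at a measure within $\cW_1$ distance $\delta_k$ of $\mu_t^{(k)}$, where $\delta_k\to0$. Then $\mu$ is a gradient flow.
\end{lemma}

\begin{proof}
Compare $\mu_t^{(k)}$ with $P_r\mu_t^{(k)}$. By Lemma \ref{lem:grad} and Remark \ref{rem:red},
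\[
\int_0^T\|\mu^{(k)}_t-\mu^{(l)}_t\|_1\dd t\le C\sqrt r+Cr^{-1/2}\sup_{t\le T}\cW_1(\mu_t^{(k)},\mu_t^{(l)})
\]
for every $r>0$. Hence $\mu^{(k)}\to\mu$ in $L^1((0,T)\times\R^d)$. Along a subsequence, $V^{(k)}/(1+|x|)$ and $\nabla V^{(k)}$ converge weakly-$*$ in $L^\infty$ to $V/(1+|x|)$ and $\nabla V$, where we may take $V_t\in\Lip_M$. The equation passes to the limit, so $(\mu,V)$ is admissible.

Let $\nu\in\cP_1$ have a density. For a.e.\ $t$,
\[
F(\nu)\ge F(\mu_t)+\langle V_t^{(k)},\nu-\mu_t\rangle-2M\big(\delta_k+\cW_1(\mu_t^{(k)},\mu_t)\big).
\]
Integrate over an arbitrary Borel set of times and let $k\to\infty$. This gives $F(\nu)\ge F(\mu_t)+\langle V_t,\nu-\mu_t\rangle$ for a.e.\ $t$. Taking a countable $\cW_1$-dense family of such $\nu$, we conclude that $V_t\in\partial F(\mu_t)$ for a.e.\ $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
Two gradient flows satisfy \eqref{eq:mono}, so Theorem \ref{thm:stab} gives uniqueness and the stability estimate. If $V$ and $W$ drive the same flow, then $\nabla\cdot(\mu_t\nabla(V_t-W_t))=0$ for a.e.\ $t$. Testing with $V_t-W_t$ times a cut-off gives $\nabla V_t=\nabla W_t$ $\mu_t$-a.e.

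For existence, suppose first that $\KL(\mu_0|\rho)<\infty$. Run \eqref{eq:PP} with step-sizes $\tau$ and $\tau'$, and let $(\tilde\mu^\tau,V^\tau)$ and $(\tilde\mu^{\tau'},V^{\tau'})$ be the associated admissible pairs. By Lemma \ref{lem:cons}, $V_t^\tau$ is a subgradient of $F$ at a measure within $C\sqrt\tau$ of $\tilde\mu^\tau_t$. The monotonicity of $\partial F$ therefore gives
\begin{equation}\label{eq:defect}
\langle V_t^\tau-V_t^{\tau'},\tilde\mu_t^\tau-\tilde\mu_t^{\tau'}\rangle\ge-C\big(\sqrt\tau+\sqrt{\tau'}\big).
\end{equation}
By Theorem \ref{thm:stab}, $\tilde\mu^\tau$ is Cauchy in $C([0,T];\cP_1)$ as $\tau\to0$. Its limit is a gradient flow by Lemma \ref{lem:closed}.

A general $\mu_0\in\cP_1$ is a $\cW_1$-limit of measures of finite entropy. Their flows are Cauchy by Theorem \ref{thm:stab}, and Lemma \ref{lem:closed} applies again. By uniqueness, the flows for different $T$ are consistent.
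\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
In each scheme, $V^n$ belongs to $\partial F(\mu^n)$ or to $\partial F(\mu^{n+1})$. Let $V$ be the potential of the gradient flow. As in \eqref{eq:defect}, we have $\langle V_t^\tau-V_t,\tilde\mu_t-\mu_t\rangle\ge-C\sqrt\tau$ for a.e.\ $t$. Apply Theorem \ref{thm:stab} with $\eta=C\sqrt\tau$, and then Lemma \ref{lem:cons}. If $C\sqrt\tau>1$, the claim follows from the moment bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unif}]
For $V\in\Lip_M$, let $\Phi_V\propto e^{-V}\rho$. By the Lipschitz perturbation theorem \cite{AS}, there is $\kappa=\kappa(d,M)>0$ such that $2\kappa\KL(\cdot|\Phi_V)\le I(\cdot|\Phi_V)$. This implies Talagrand's inequality $\kappa\cW_2^2(\cdot,\Phi_V)\le2\KL(\cdot|\Phi_V)$, see \cite{OV,BGL}.

As in Lemma \ref{lem:step}, $F^\sigma$ has a unique minimizer. By Lemma \ref{lem:sub}, it equals $\Phi_{V^*}$ for some $V^*\in\partial F(\mu_\sigma^*)$. The subgradient inequalities for $V^*$ and for $V\in\partial F(\mu)$ give the entropy sandwich of \cite{NWS,Chizat},
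\[
\KL(\mu|\mu_\sigma^*)\le F^\sigma(\mu)-F^\sigma(\mu_\sigma^*)\le\KL(\mu|\Phi_V).
\]
For \eqref{eq:PP}, the proof of Lemma \ref{lem:step} shows that $\cW_2^2(\mu^{n+1},\mu^n)=\tau^2I(\mu^{n+1}|\Phi_{V^n})$. Following \cite{LMSS}, we deduce that
\[
F^\sigma(\mu^n)-F^\sigma(\mu^{n+1})\ge\frac\tau2I(\mu^{n+1}|\Phi_{V^n})\ge\kappa\tau\big(F^\sigma(\mu^{n+1})-F^\sigma(\mu^*_\sigma)\big).
\]
Thus $\cW_1(\mu^n,\mu^*_\sigma)\le C(1+\kappa\tau)^{-n/2}$ with $C=C(d,M,E)$. Letting $\tau\to0$ gives $\cW_1(\mu_t,\mu_\sigma^*)\le Ce^{-\kappa t/2}$.

Now take any of the three schemes, fix $T$ and let $k=\lceil T/\tau\rceil$. Theorem \ref{thm:rate} covers $n\le k$. For $n>k$, compare $\mu^n$ with the flow started from $\mu^{n-k}$, at time $k\tau$. The entropy of $\mu^{n-k}$ is bounded by \eqref{eq:apriori}, so $\cW_1(\mu^n,\mu^*_\sigma)\le Ce^{-\kappa T/2}+o(1)$ as $\tau\to0$, uniformly in $n>k$. Also $\cW_1(\mu_{n\tau},\mu_\sigma^*)\le Ce^{-\kappa T/2}$. Since $T$ is arbitrary, the claim follows.
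\end{proof}

\section{Additional lemmas}
This section contains the estimates for the linear equation \eqref{eq:FP} that were used above. Let $p$ be its solution with $p_0=\delta_0$, and put $u_t=p_t/\gamma_t$. For $0<s<\theta$ and $q=s(\theta-s)/\theta$, we have the Brownian bridge identity
\[
P_{\theta-s}(\gamma_sg)(x)=\gamma_\theta(x)\,(P_qg)(sx/\theta).
\]
Dividing Duhamel's formula \eqref{eq:duhamel} by $\gamma_\theta$ therefore gives
\begin{equation}\label{eq:bridge}
u_\theta(x)=1+\int_0^\theta\Big(\frac x{2\theta}\cdot G_s(x)-\nabla\cdot G_s(x)\Big)\dd s,\qquad G_s(x)\coloneqq\big(P_q(u_s\beta_s)\big)(sx/\theta).
\end{equation}

\begin{lemma}[Short-time kernel bounds]\label{lem:kernel}
There is $\theta_0=\theta_0(d,M)\in(0,1]$ such that, for $0<s<\theta\le\theta_0$ and $0\le k\le3$,
\begin{gather*}
u_\theta(x)\le4e^{2M|x|},\qquad|\nabla^kG_s(x)|\le C(\theta-s)^{-k/2}e^{2M|x|},\\
\int_0^\theta\frac{|x|}{2\theta}|G_s(x)|\dd s\le2\big(e^{2M|x|}-1\big).
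\end{gather*}
\end{lemma}

\begin{proof}
Write \eqref{eq:bridge} as $u=1+\mathcal Tu$. Take $\theta_0$ so small that $\int e^{2M|z|}\gamma_q(z)\dd z\le2$ for $q\le\theta_0$. Let $u$ be any function with $|u_s(x)|\le Ne^{2M|x|}$ for $s\le\theta_0$. Since $(s/\theta)^2/q\le1/(\theta-s)$, the corresponding $G_s$ satisfies
\[
|G_s(x)|\le2MNe^{2Ms|x|/\theta},\qquad|\nabla^kG_s(x)|\le CN(\theta-s)^{-k/2}e^{2M|x|}.
\]
The first bound gives $\int_0^\theta\frac{|x|}{2\theta}|G_s|\dd s\le\frac N2(e^{2M|x|}-1)$. Hence $|\mathcal Tu|\le(\frac12+C\sqrt{\theta_0})Ne^{2M|x|}$, which is at most $\frac34Ne^{2M|x|}$ for small $\theta_0$.

The Neumann series thus yields a solution of $u=1+\mathcal Tu$ with $N=4$. Multiplied by $\gamma_t$, it is a solution of \eqref{eq:duhamel} that is bounded in $L^1$. By Lemma \ref{lem:lin}, it equals $p$.
\end{proof}

\begin{lemma}[Integrated gradient bound]\label{lem:grad}
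Every solution of \eqref{eq:FP} with $m_0\in\cP_1$ satisfies $\int_0^T\|\nabla m_t\|_1\dd t\le C$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lin} and lower semicontinuity, we may assume that $\beta$ is smooth. By linearity and translation, we may assume that $m=p$. For $t>0$,
\[
\frac{\mathrm d}{\mathrm dt}\KL(p_t|\gamma_t)=-I(p_t|\gamma_t)+\langle\beta_t\cdot\nabla\log u_t,p_t\rangle\le-\frac12I(p_t|\gamma_t)+\frac{M^2}2.
\]
We have $\langle|x|,p_t\rangle\le Mt+\sqrt{2dt}$, so Lemma \ref{lem:kernel} gives $\limsup_{t\to0}\KL(p_t|\gamma_t)\le\log4$. Hence $\int_0^TI(p_t|\gamma_t)\dd t\le C$. It remains to note that $\|\nabla p_t\|_1\le I(p_t|\gamma_t)^{1/2}+\langle|x|,p_t\rangle/2t$.
\end{proof}

The next result is the key estimate. The trivial bound for its left-hand side is $e^K\|f\|^2$.

\begin{proposition}[Square-root logarithmic bound]\label{prop:form}
Let $m$ solve \eqref{eq:FP} with a smooth drift, and let $t>0$ and $K\ge1$. Let $b,f\in C^1(\R^d)$ satisfy $|b|\le1$, $|\nabla b|\le e^K$ and $|f|\le1$. Then, with norms in $L^2(m_t)$ and $C=C(d,M)$,
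\[
\Big|\int\partial_ib\,f^2\dd m_t\Big|\le C\|f\|\,\|\nabla f\|+C\big(\sqrt K+t^{-1/2}\big)\|f\|^2+Ce^{-K}.
\]
\end{proposition}

\begin{proof}
Define $\ell>0$ by $e^{4M\ell}=9/8$. We decrease $\theta_0$ as needed, in particular so that $\theta_0\le\ell^2/16$, and put $\theta=\min(t,\theta_0/K)$.

\emph{Step 1. Reduction to the kernel.}
The measure $m_t$ is a mixture, over $z\sim m_{t-\theta}$, of the solutions started from $\delta_z$ at time $t-\theta$. Also $\theta^{-1/2}\le t^{-1/2}+C\sqrt K$. By translation and the Cauchy--Schwarz inequality in $z$, it suffices to prove
\begin{equation}\label{eq:formp}
\Big|\int\partial_ib\,f^2p_\theta\Big|\le C\|f\|_{L^2(p_\theta)}\big(\|\nabla f\|_{L^2(p_\theta)}+\theta^{-1/2}\|f\|_{L^2(p_\theta)}\big)+Ce^{-K}.
\end{equation}

\emph{Step 2. Decomposition into scales.}
By \eqref{eq:bridge}, $u_\theta=a-S_0$, where
\[
a=1+\int_0^\theta\frac x{2\theta}\cdot G_s\dd s,\qquad S_r=\int_0^{\theta-r}\nabla\cdot G_s\dd s\quad(0\le r\le\theta).
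\]
On the ball $\{|x|\le2\ell\}$, Lemma \ref{lem:kernel} gives
\begin{equation}\label{eq:scales}
\begin{gathered}
|a-1|\le\tfrac14,\qquad|\nabla a|\le C\theta^{-1/2},\qquad|S_r|\le C\sqrt\theta\le\tfrac14,\\
|S_r-S_0|\le C\sqrt r,\qquad|\partial_rS_r|+|\Delta S_r|\le Cr^{-1/2}.
\end{gathered}
\end{equation}
In particular, $\gamma_\theta\le2p_\theta$ on this ball.

Let $0\le\chi\le1$ be smooth, supported in this ball and equal to $1$ on $\{|x|\le\ell\}$. Put $g=f\chi\sqrt{\gamma_\theta}$. For $\phi\in C_c^1$, integration by parts gives
\[
\int|\nabla(\phi\sqrt{\gamma_\theta})|^2=\int\Big(|\nabla\phi|^2+\Big(\frac d{4\theta}-\frac{|x|^2}{16\theta^2}\Big)\phi^2\Big)\gamma_\theta.
\]
Writing $\|\cdot\|_2$ for the norm of $L^2(\mathrm dx)$, we obtain
\begin{equation}\label{eq:g}
\|g\|_2\le C\|f\|_{L^2(p_\theta)},\qquad\|\nabla g\|_2\le C\big(\|\nabla f\|_{L^2(p_\theta)}+\theta^{-1/2}\|f\|_{L^2(p_\theta)}\big).
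\end{equation}

\emph{Step 3. Orthogonality of the scales.}
Let $A(r)=\int g^2|\nabla S_r|^2$. This function is locally Lipschitz on $(0,\theta]$, and $A(\theta)=0$. By integration by parts and \eqref{eq:scales},
\[
-A'(r)=2\int\partial_rS_r\big(g^2\Delta S_r+2g\nabla g\cdot\nabla S_r\big)\le\frac Cr\|g\|_2^2+\frac C{\sqrt r}\big(\|\nabla g\|_2^2+A(r)\big).
\]
Gronwall's lemma between $h\coloneqq\theta e^{-4K}$ and $\theta$ yields
\begin{equation}\label{eq:A}
A(h)\le CK\|g\|_2^2+C\|\nabla g\|_2^2.
\end{equation}

\emph{Step 4. Conclusion.}
We split
\[
\int\partial_ib\,f^2p_\theta=\int\partial_ib\,f^2(1-\chi^2)p_\theta+\int\partial_ib\,g^2(S_h-S_0)+\int\partial_ib\,g^2(a-S_h).
\]
Since $p_\theta\le4e^{2M|x|}\gamma_\theta$, the first integral is bounded in absolute value by $Ce^Ke^{-\ell^2/8\theta}\le Ce^{-K}$. The second is bounded by $Ce^K\sqrt h\le Ce^{-K}$. In the third we integrate by parts and use $|b|\le1$, which gives the bound
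\[
3\|g\|_2\|\nabla g\|_2+C\theta^{-1/2}\|g\|_2^2+\|g\|_2\sqrt{A(h)}.
\]
Now \eqref{eq:formp} follows from \eqref{eq:g}, \eqref{eq:A} and $K\le1/\theta$.
\end{proof}

\appendix
\section{Auxiliary results}
\begin{lemma}[The linear equation]\label{lem:lin}
Let $\beta$ be Borel with $|\beta|\le M$, and let $m_0\in\cP_1$. Then \eqref{eq:FP} has exactly one solution in $C([0,T];\cP_1)$. It has a density for $t>0$, and it is the only solution bounded in total variation of
\begin{equation}\label{eq:duhamel}
m_t=P_tm_0-\int_0^t\nabla\cdot P_{t-s}(\beta_sm_s)\dd s.
\end{equation}
If $m'$ is the solution with data $m_0'$ and $\beta'$, where $|\beta'|\le M$, then
\[
\sup_{t\le T}\cW_1(m_t,m'_t)\le C\Big(\cW_1(m_0,m_0')+\int_0^T\langle|\beta_t-\beta'_t|,m_t\rangle\dd t\Big).
\]
\end{lemma}

\begin{proof}
The marginals of a weak solution of $\mathrm dX=\beta_t(X)\dd t+\sqrt2\dd B_t$, which exists by Girsanov's theorem, solve \eqref{eq:FP}. Testing any solution with $P_{t-s}\phi$ gives \eqref{eq:duhamel}, and hence the density.

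Let $e_t=\|m_t-m_t'\|_1$ and $r_t=\langle|\beta_t-\beta_t'|,m_t\rangle$. Since $\|\nabla\gamma_t\|_1\le Ct^{-1/2}$,
\[
e_t\le Ct^{-1/2}\cW_1(m_0,m_0')+C\int_0^t(t-s)^{-1/2}(Me_s+r_s)\dd s.
\]
Multiply by $e^{-\lambda t}$ with $\lambda$ large and integrate. This gives $\int_0^Te_t\dd t\le C\cW_1(m_0,m_0')+C\int_0^Tr_t\dd t$, and the same computation proves both uniqueness claims. Finally, testing \eqref{eq:duhamel} with $\phi\in\Lip_1$ gives $\cW_1(m_t,m_t')\le\cW_1(m_0,m_0')+\int_0^t(Me_s+r_s)\dd s$.
\end{proof}

\begin{lemma}[Flat subgradients]\label{lem:sub}
Let Assumption \ref{ass:F} hold and let $G:\cP_1\to(-\infty,\infty]$ be flat-convex. If $\bar\mu$ minimizes $F+G$ and $G(\bar\mu)<\infty$, then $\bar\mu$ minimizes $\langle V,\cdot\rangle+G$ for some $V\in\partial F(\bar\mu)$. In particular, $\partial F(\mu)\ne\emptyset$ for every $\mu\in\cP_1$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the space of signed measures with zero mass and finite first moment, with norm $\|\xi\|=\sup_{\phi\in\Lip_1}\langle\phi,\xi\rangle$. The function
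\[
\tilde F(\xi)=\inf_{\nu\in\cP_1}\{F(\nu)+M\|\bar\mu+\xi-\nu\|\}
\]
is convex and $M$-Lipschitz on $\mathcal X$, and $\tilde F(\nu-\bar\mu)=F(\nu)$. Extend $G(\bar\mu+\cdot)$ to $\mathcal X$ by $+\infty$. By the Moreau--Rockafellar sum rule, $\tilde F$ has a subgradient $\Lambda\in\mathcal X^*$ at $0$ such that $-\Lambda$ is a subgradient of $G(\bar\mu+\cdot)$ at $0$. Since $\|\Lambda\|\le M$, the function $V(x)=\Lambda(\delta_x-\delta_0)$ lies in $\Lip_M$. It represents $\Lambda$ because finitely supported measures are dense in $\mathcal X$. For the last claim, take $G=0$ at $\mu$ and $G=+\infty$ elsewhere.
\end{proof}

\end{document}
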